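\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ALG}{\mathrm{ALG}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\miss}{\mathrm{miss}}
\newcommand{\gain}{\mathrm{gain}}

\begin{document}
\title{The Batched Set Cover Problem on Perturbed Set Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Mart\'{i}nez Mori and Samaranayake suggested that online set cover becomes easier when the adversary cannot avoid revealing rich information. We show that a small random perturbation of the set system has this effect. Take any set system with at most $N$ sets and ground elements in total, and delete each incidence independently with probability $\varepsilon\in(0,1/2]$. The adversary sees the outcome, and only then chooses the costs, the requests, and their division into $K$ batches. It does not see the coins of the algorithm. For fixed $\varepsilon$, we give a randomized exponential-time algorithm that is $O(\log N\log\log N)$-competitive with high probability over the perturbation, even if the requests arrive one at a time. Without the perturbation, no algorithm does much better than $\log^2N$. More generally, we prove that the optimal randomized ratio, for the worst initial system, is
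\[
\Theta\Big(\min\Big\{K,\ b\log N\log\frac{2\log N}{b}\Big\}\Big),\qquad b=\min\{\log(1/\varepsilon),\log N\}.
\]
Randomization is essential: there are perturbed systems on which every deterministic online algorithm has ratio $\Omega(\log^2N/\log\log N)$.
\end{abstract}

\section{Introduction}
\subsection{Background}
In the \textit{online set cover problem}, elements of a ground set of size $n$ are requested one at a time, and each must be covered on arrival by irrevocable purchases from a collection of $m$ sets. Alon et al.\ \cite{alon} obtained a competitive ratio of $O(\log m\log n)$. In the primal-dual treatment of Buchbinder and Naor \cite{bn}, the factor $\log m$ pays for a fractional solution and the factor $\log n$ pays for rounding it. The product is nearly optimal for deterministic algorithms \cite{alon}, and it is optimal for efficient algorithms unless $\mathsf{NP}\subseteq\mathsf{BPP}$ \cite{korman}. Following work of Doron-Arad and Naor \cite{dn}, Levin \cite{levin} showed that it is optimal up to doubly logarithmic factors even for randomized algorithms with unlimited computation.

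Two ways around this barrier have been studied at length. The first weakens the adversary's control over the requests. Better ratios are possible if the requests are drawn from a distribution \cite{grandoni}, arrive in random order \cite{gkl21}, or are partly sampled in advance \cite{gkl24,hebbar}. The second assumes that the set system is simple, for instance of low shallow-cell complexity \cite{bgk}.

Mart\'{i}nez Mori and Samaranayake \cite{ms} proposed a third. In their \textit{batched set cover problem} the requests arrive in groups. They argued that batches arising in applications such as ridesharing are combinatorially \emph{complex}, and that this complexity gives information away. To model it, they required every batch to have VC-dimension at least $z$, and they proved a fractional lower bound of $H_{m-2^z+1}$. Their experiments suggested a constant factor gain from using this information, but they left open the problem of proving a gain for their algorithm.

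\subsection{Contributions}
We give a model in which unavoidable complexity saves almost an entire logarithmic factor, and we determine its competitive ratio up to a constant. A lower bound on the VC-dimension cannot do this, since it can be met by padding (Section~\ref{sec:prelim}). We assume instead that the set system is slightly noisy: each element loses each of its sets independently with probability $\varepsilon$. In the ridesharing example of \cite{ms}, a meeting point near an address may be unusable from that address for some local reason. The initial system is arbitrary. The adversary chooses the costs and the requests \emph{after} seeing the noise, so it is free to request exactly those elements on which the noise was favorable to it.

Let $N\ge m+n$. Our main result (Theorem~\ref{thm:upper}) is a randomized algorithm that, for fixed $\varepsilon$ and with high probability over the noise, is $O(\log N\log\log N)$-competitive for all costs and all request sequences. Thus every set system that forces a ratio near $\log^2N$ on randomized algorithms stops doing so once a random one percent of its incidences is removed. The algorithm is not told the set system, either before or after the perturbation. It takes exponential time, and we do not know whether an efficient algorithm can match it.

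We prove a matching lower bound for every $\varepsilon\in(0,1/2]$ and every number $K$ of batches (Theorem~\ref{thm:lower}). In particular, the factor $\log\log N$ is necessary, and batching offers nothing asymptotically beyond the ratio $K$ obtained by covering each batch separately. At the endpoint $\varepsilon\le1/N$ the bound becomes $\Omega(\min\{K,\log^2N\})$, without the doubly logarithmic loss of \cite{levin}. We also show that deterministic algorithms gain almost nothing from the noise (Theorem~\ref{thm:det}). This contrasts with the worst case, where the rounding of \cite{bn} can be derandomized.

The idea of the algorithm is as follows. Rounding has to be aggressive because of elements that have little fractional coverage, yet are covered by almost every plausible optimal solution. Such elements are often missed by the rounding and say nothing about the optimum. They also need a delicate structure, and we show that the noise destroys it. For any fixed distribution over candidate solutions, a noisy element almost always either is covered heavily or rules out a noticeable share of the candidates. The difficulty is that the adversary knows the noise and can steer the distribution. We therefore maintain several distributions, each with a short description, and take a union bound over the descriptions.

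Smoothed analysis is due to Spielman and Teng \cite{st}. In the online models of \cite{becchetti,cu,hrs}, the noise is applied after the adversary moves, whereas here it is applied before. Keeping track of all candidate covers appears in the exponential-time algorithms of \cite{gkl21,korman}, and our union bound is a sample compression argument \cite{fw}. Our randomized lower bound combines the hidden path of \cite{korman,levin}, a partition gadget in the style of \cite{ly}, and a two-server private information retrieval scheme of \cite{cgks}. The idea of revealing an encoded message one symbol per round was used for directed network design by Hoppenworth et al.\ \cite{hlmt}.

\subsection{Organization}
Section~\ref{sec:prelim} defines the model. Sections~\ref{sec:det} and~\ref{sec:rand} prove the lower bounds for deterministic and randomized algorithms. Section~\ref{sec:alg} presents the algorithm and can be read directly after Section~\ref{sec:prelim}. The concentration bound on which it rests is proved in the Appendix.

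\section{Preliminaries}
\label{sec:prelim}

Let $X$ be a ground set of $n$ elements, and let $\cS=\{S_1,\dots,S_m\}$ be a collection of subsets with costs $c_j>0$. We identify sets with their indices, and write $\cS(\sigma)\subseteq[m]$ for the sets that contain $\sigma\in X$. For a vector $v$ and $T\subseteq[m]$, let $v(T)=\sum_{j\in T}v_j$. The symbol $\log$ has base two. Throughout, $N\ge m+n$ is larger than a suitable absolute constant, $0<\varepsilon\le1/2$, and all implied constants are absolute.

The adversary fixes batches $\beta_1,\dots,\beta_K\subseteq X$ consisting of elements with $\cS(\sigma)\ne\emptyset$. When a batch arrives, the algorithm learns $\cS(\sigma)$ for each of its elements and must extend its purchases to cover them. A repeated request is already covered, so we assume that the batches are disjoint. The online problem is the case of singleton batches. We denote by $\OPT$ the minimum cost of covering all the requests.

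\begin{definition}[Competitive Ratio]
An algorithm is $c$-competitive on a set system if its expected cost is at most $c\cdot\OPT$ on every sequence of batches. The expectation is over its own coins only.
\end{definition}

\begin{definition}[Smooth Set System]
A random set system on $X$ is $\varepsilon$-smooth if the $mn$ events $\sigma\in S_j$ are mutually independent and each has probability at most $1-\varepsilon$.
\end{definition}

Deleting each incidence of a fixed system with probability $\varepsilon$ gives an $\varepsilon$-smooth system. So does flipping each entry of its incidence matrix with probability $\varepsilon$. It matters that $n$ counts the ground set and not just the requests: if every element had exponentially many copies, some copy would survive unchanged.

Our bounds are stated in terms of
\[
\rho=\rho(N,\varepsilon)=b\log N\log\frac{2\log N}{b},\qquad b=\min\{\log(1/\varepsilon),\log N\}.
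\]
The function $b\log(2\log N/b)$ is concave on $[1,\log N]$ and is at least $b$ there. Hence
\begin{equation}
\label{eq:rho}
\rho\ \ge\ \log N\cdot\max\{b,\log\log N\}.
\end{equation}

The restriction of \cite{ms} behaves quite differently. Given any instance with unit costs, add $2^z$ new sets, and add to each batch $z$ new elements that these sets shatter, with one new set containing all the new elements. Every batch now has VC-dimension at least $z$, and $\OPT$ has grown by at most one. Worst-case lower bounds therefore survive up to a factor of two.

We use the following result for the fractional problem.

\begin{lemma}[Buchbinder and Naor {\cite[Section 4.2]{bn}}]
\label{lem:bn}
A deterministic online algorithm maintains a nondecreasing vector $f\ge0$ such that $f(\cS(\sigma))\ge1$ for every element $\sigma$ requested so far, and $\sum_jc_jf_j=O(\log(1+m))\cdot\OPT$.
\end{lemma}

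\section{Deterministic Online Set Cover}
\label{sec:det}

We first show that a lower bound of the order obtained in \cite{alon} withstands the noise. The system below is $1/2$-smooth, and hence $\varepsilon$-smooth for every $\varepsilon\le1/2$.

\begin{theorem}
\label{thm:det}
There is a $1/2$-smooth set system with unit costs and $m+n\le N$ on which, with probability at least $1-1/N$, every deterministic online algorithm has competitive ratio $\Omega(\log^2N/\log\log N)$. This holds even if the algorithm knows the realized system.
\end{theorem}

\begin{proof}
Let $h=\lfloor(\log N)/4\rfloor$ and $D=\lceil2\log h\rceil$. The sets are the pairs $(i,z)\in[D]\times\{0,1\}^{2h}$. For each binary string $\omega$ of length less than $h$, create $2^{2h}$ elements of \emph{type} $\omega$. Each of them belongs independently with probability $1/2$ to each set $(i,z)$ in which $z$ extends $\omega$, and it belongs to no other set.

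Say that $z$ \emph{fails} an element if none of $(1,z),\dots,(D,z)$ contains it. Let $W$ be a collection of fewer than $h$ sets. An element of type $\omega$ is \emph{good for} $W$ if no set of $W$ contains it and at most a $4/h^2$ fraction of the extensions of $\omega$ fail it. An element avoids $W$ with probability at least $2^{-h}$. Given this, the expected fraction of failing extensions is at most $2^{-D}+h2^{-h}\le2/h^2$. By Markov's inequality, the element is good with probability at least $2^{-h-1}$. The probability that no element of type $\omega$ is good for $W$ is thus at most $\exp(-2^{h-1})$. There are $2^{O(h^2)}$ pairs $(\omega,W)$, so with probability at least $1-1/N$ each pair has a good element. Fix such a realization.

Choose $z^*\in\{0,1\}^{2h}$ uniformly, and run one phase for each of its prefixes $\omega$ of length $0,\dots,h-1$. Call $(i,z)$ \emph{alive} if $z$ extends the current prefix. While the algorithm owns fewer than $h$ alive sets, request an element of type $\omega$ that is good for them. Each request forces the purchase of an alive set. A phase therefore has at most $h$ requests, and it ends with at least $h$ alive sets owned. The next bit of $z^*$ is independent of the play so far, and it kills half of these sets in expectation. No set dies twice, so $\E[\ALG]\ge h^2/2$.

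Each of the at most $h^2$ requests is failed by $z^*$ with probability at most $4/h^2$. Buying the sets $(i,z^*)$ and one set for each failed request gives $\E[\OPT]\le D+4$. Hence some $z^*$ yields $\ALG\ge\frac{h^2}{2(D+4)}\OPT$. Since the algorithm is deterministic, the corresponding sequence can be fixed in advance. \qed
\end{proof}

\section{Randomized Batched Set Cover}
\label{sec:rand}

\begin{theorem}
\label{thm:lower}
There is a set system with unit costs and $m+n\le N$ such that, if each incidence is deleted independently with probability $\varepsilon$, the following holds with probability at least $1-1/N$. For every $K\ge1$, every randomized algorithm has competitive ratio $\Omega(\min\{K,\rho\})$ on sequences of at most $K$ batches. This holds even if the algorithm knows $K$ and the realized system.
\end{theorem}

The adversary protects each incidence from the noise by repeating it. When about $2^\ell$ sets are still relevant, about $\ell/b$ repetitions suffice. They reduce the loss from rounding from $\log N$ to $b\log N/\ell$. Summing over $\ell$ gives $\rho$.

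\subsection{Construction}
Let $h=\lfloor(\log N)/48\rfloor$ and $b_0=\min\{\lfloor\log(1/\varepsilon)\rfloor,h\}$. Then $b_0=\Theta(b)$ and $\varepsilon\le2^{-b_0}$. The game has \emph{phases} $\ell=h,h-1,\dots,\ell_0$, where $\ell_0=\max\{\lceil h^{3/4}\rceil,\lceil b_0/2\rceil\}$. Put
\[
k_\ell=\lfloor b_0h/\ell\rfloor,\qquad\lambda_\ell=\lceil3\ell/b_0\rceil.
\]
These satisfy $1\le k_\ell\le2h$, $\lambda_\ell\le3h$ and $k_\ell\lambda_\ell\le5h$. Phase $\ell$ has $k_\ell$ \emph{rounds}, each of which is one batch. The total number $K^*$ of rounds is at most $2h^2$, and
\[
K^*\ \ge\ \frac{b_0h}{2}\ln\frac{h+1}{\ell_0}\ =\ \Omega\Big(b_0h\log\frac{2h}{b_0}\Big)\ =\ \Omega(\rho).
\]

Let $d=\lceil(2h^2)^{1/3}\rceil$, and identify the rounds with distinct triples $\tau\in[d]^3$. Let $Q=h^5$, $V=\{0,1\}^{3d}$ and $\Sigma=\mathbb{Z}_Q^{3d+1}$. Since $\log|\Sigma|=O(h^{2/3}\log h)$, we have $|\Sigma|\le2^{\ell_0}$.

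\begin{lemma}[Variation of Chor et al.\ \cite{cgks}]
\label{lem:code}
For each $\tau\in[d]^3$ there are a perfect matching $E_\tau$ on $V$ and maps $\varphi_{\tau,v}:\Sigma\to\mathbb{Z}_Q$, $v\in V$, with the following property. Every table $\xi\in\mathbb{Z}_Q^{[d]^3}$ has labels $s_v(\xi)\in\Sigma$ such that
\[
\varphi_{\tau,v}(s_v(\xi))+\varphi_{\tau,v'}(s_{v'}(\xi))=\xi_\tau\qquad\text{for all $\tau$ and all $vv'\in E_\tau$.}
\]
\end{lemma}

\begin{proof}
Let $P(v)=\sum_{i,j,k}\xi_{(i,j,k)}v_iv_{d+j}v_{2d+k}$. The label $s_v(\xi)$ lists the values of $P$ at $v$ and at its $3d$ neighbors. For $\tau=(i,j,k)$, match $v$ to the point $v'$ obtained by flipping coordinates $i$, $d+j$ and $2d+k$. The mixed third difference of $P$ in these coordinates equals $\xi_\tau$. It is a signed sum of the values of $P$ on the subcube spanned by $v$ and $v'$. Four of these eight values appear in $s_v(\xi)$, and the other four appear in $s_{v'}(\xi)$. \qed
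\end{proof}

Fix a family $\mathcal{A}$ of at most $2^{21h}$ subsets of $\mathbb{Z}_Q$ with the following property: for any disjoint $B,B'\subseteq\mathbb{Z}_Q$ of size at most $10h$, some $A\in\mathcal{A}$ satisfies $A\cap B=\emptyset$ and $B'\subseteq A$. A random family works, because a uniform $A$ serves a given pair with probability at least $2^{-20h}$ and there are at most $(Q+1)^{20h}$ pairs.

Let $D=12h$. The sets are the tuples $(v,i,z,s)\in V\times[D]\times\{0,1\}^h\times\Sigma$. Orient the edges of each matching arbitrarily. A \emph{template} for round $\tau$ of phase $\ell$ consists of a prefix $\omega\in\{0,1\}^{h-\ell}$, a value $t\in\mathbb{Z}_Q$, an edge $vv'\in E_\tau$, subsets $J,J'\subseteq[D]$ of size $\lambda_\ell$, and a member $A$ of $\mathcal{A}$. Each template gives rise to $h^2$ identical elements. Before the deletions, these belong exactly to the following sets, where $z$ ranges over the extensions of $\omega$:
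\begin{align*}
(v,i,z,s)&\quad\text{with } i\in J\text{ and }\varphi_{\tau,v}(s)\in A,\\
(v',i,z,s)&\quad\text{with } i\in J'\text{ and }t-\varphi_{\tau,v'}(s)\notin A.
\end{align*}
There are $2^{h+o(h)}$ sets and at most $2^{46h+o(h)}$ elements, so $m+n\le N$.

The incidences of an element fall into at most $2\cdot2^\ell|\Sigma|\le2^{2\ell+1}$ groups, each consisting of $\lambda_\ell$ sets that differ only in $i$. Call the element \emph{intact} if at least one incidence in every group survives. It fails to be intact with probability at most $2^{2\ell+1}\varepsilon^{\lambda_\ell}\le2^{1-\ell}\le1/2$. Therefore every template has an intact element, except with probability $N2^{-h^2}\le1/N$. Fix such a realization, and fix one intact element for each template.

\subsection{Analysis}
Choose a string $z^*\in\{0,1\}^h$ and a table $\xi$ uniformly and independently. The batch of round $\tau$ contains the chosen element of every template for that round in which $\omega$ is a prefix of $z^*$ and $t=\xi_\tau$.

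Let $M=|V|D$, and consider the $M$ sets $(v,i,z^*,s_v(\xi))$. For a requested template, Lemma~\ref{lem:code} gives $\varphi_{\tau,v}(s_v(\xi))=t-\varphi_{\tau,v'}(s_{v'}(\xi))$. Whether or not this value lies in $A$, our $M$ sets include an entire group of the template, and so they cover its intact element. Hence $\OPT\le M$.

Now fix a deterministic algorithm. During phase $\ell$, call a set \emph{alive} if its string $z$ agrees with $z^*$ in the first $h-\ell$ bits.

\begin{lemma}
\label{lem:round}
Consider a round $\tau$ of phase $\ell$. Condition on the first $h-\ell$ bits of $z^*$ and on the entries of $\xi$ for the earlier rounds. If the algorithm owns at most $k_\ell M/4$ alive sets before the round, then it buys at least $M/32$ sets in expectation during the round.
\end{lemma}

\begin{proof}
Call the alive sets owned before the round \emph{old}. They are determined by the conditioning, while $\xi_\tau$ is still uniform. At least $|V|/4$ of the $|V|/2$ edges of $E_\tau$ have at most $k_\ell D$ old sets at their two endpoints. Fix such an edge $vv'$. The probability that $\varphi_{\tau,v}(s)+\varphi_{\tau,v'}(s')=\xi_\tau$ for the labels $s,s'$ of some old sets at $v$ and $v'$ is at most $(k_\ell D)^2/Q\le1/2$.

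Suppose that there is no such pair, and that the algorithm buys fewer than $D/4$ sets at $v$ and $v'$ in this round. Fewer than $D/2$ indices $i$ carry more than $2k_\ell$ old sets at $v$. Hence at least $D/4\ge\lambda_\ell$ indices carry at most $2k_\ell$ old sets and no new set at $v$. Let $J$ consist of $\lambda_\ell$ of them, and choose $J'$ at $v'$ in the same way.

Let $B$ collect the values $\varphi_{\tau,v}(s)$ of the old sets at $v$ with index in $J$. Let $B'$ collect the values $\xi_\tau-\varphi_{\tau,v'}(s')$ of the old sets at $v'$ with index in $J'$. Then $B$ and $B'$ are disjoint, and each has size at most $2k_\ell\lambda_\ell\le10h$. Take $A\in\mathcal{A}$ with $A\cap B=\emptyset$ and $B'\subseteq A$. The requested element with these parameters is uncovered, which is a contradiction. The expected number of purchases is therefore at least $\frac{|V|}{4}\cdot\frac12\cdot\frac D4=M/32$. \qed
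\end{proof}

\begin{proof}[of Theorem~\ref{thm:lower}]
Play the first $\min\{K,K^*\}$ rounds. Suppose that $k\le k_\ell$ of them lie in phase $\ell$, and let $q$ be the probability that the algorithm owns more than $k_\ell M/4$ alive sets after these $k$ rounds. The number of alive sets owned only grows within a phase. By Lemma~\ref{lem:round}, the expected number of purchases in the phase is at least $(1-q)kM/32$.

The next bit of $z^*$ is independent of the play so far, so it kills at least $qk_\ell M/8$ owned sets in expectation. Purchases and deaths together thus amount to at least $kM/32$ in expectation. Each purchased set dies at most once, and summing over the phases gives
\[
2\,\E[\ALG]\ \ge\ \min\{K,K^*\}\cdot M/32.
\]
By averaging over its coins, the same holds for a randomized algorithm. Since $\OPT\le M$ always, some fixed sequence forces a ratio of at least $\min\{K,K^*\}/64$. \qed
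\end{proof}

\section{Batched Algorithms}
\label{sec:alg}

\begin{theorem}
\label{thm:upper}
There is a randomized online algorithm, with no restriction on its running time, that is given only $N$, $\varepsilon$ and the costs in advance and has the following property. For every $\varepsilon$-smooth set system with $m+n\le N$, with probability at least $1-1/N$ over the system, the algorithm is $O(\rho)$-competitive simultaneously for all cost vectors.
\end{theorem}

A batch is handled by processing its elements in any fixed order. Covering each batch optimally on its own is $K$-competitive, so Theorems~\ref{thm:lower} and~\ref{thm:upper} combine as follows.

\begin{corollary}
Let $c$ be the infimum of the numbers such that every $\varepsilon$-smooth set system with $m+n\le N$ has, with probability at least $1-1/N$ and for all costs, a randomized algorithm with that competitive ratio on sequences of at most $K$ batches. Then $c=\Theta(\min\{K,\rho(N,\varepsilon)\})$.
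\end{corollary}

If $\varepsilon<1/N$, then $\rho=\log^2N$ and the algorithm of \cite{bn} suffices. Assume from now on that $\varepsilon\ge1/N$, and set
\[
a=2\ln(1/\varepsilon),\qquad\theta=60\ln N,\qquad\eta=\Big(\frac{\varepsilon}{6\theta}\Big)^4,\qquad L=\ln(1/\eta).
\]
Then $a>1$, $a=\Theta(b)$, and $2a\le L=O(b+\log\log N)$. By \eqref{eq:rho}, $L\log N=O(\rho)$. Let $r_i=2^iL$, and let $I\ge0$ be the least index with $r_I\ge\ln N$. We call $r_1,\dots,r_I$ the \emph{scales}. Note that $I\le L$ and $r_I=O(\log N)$.

\subsection{Exceptional Elements}
For $r\ge L$, define $\alpha_r(0)=a$ and
\[
\alpha_r(\pi)=
\begin{cases}
a+\dfrac{ar}{\ln(1/\pi)}&\text{if }0<\pi\le\eta,\\[2mm]
r&\text{if }\pi>\eta.
\end{cases}
\]
This quantity lies in $[a,r]$ and is nondecreasing in both $r$ and $\pi$.

Let $\mu$ be a distribution on subsets $T\subseteq[m]$, which we regard as candidate covers. Its \emph{marginals} are $\pi_j=\mu\{T:j\in T\}$, and its \emph{weights} at scale $r$ are $w_j=\alpha_r(\pi_j)/r\in(0,1]$. For $A\subseteq[m]$, put
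\[
\miss(\mu,A)=\mu\{T:T\cap A=\emptyset\},\qquad\gain(\mu,A)=1-\E_{T\sim\mu}\,e^{-w(T\cap A)}.
\]

\begin{definition}[Exceptional Element]
An element $\sigma$ is exceptional for $\mu$ at scale $r$ if $\miss(\mu,\cS(\sigma))<e^{-r}$ and $\gain(\mu,\cS(\sigma))<2^{-7}$.
\end{definition}

An exceptional element is thus covered by nearly every candidate, but only lightly by most of them. The next lemma, whose proof is in the Appendix, says that the noise makes this unlikely.

\begin{lemma}
\label{lem:leak}
Fix a distribution $\mu$, a scale $r$, and an element $\sigma$ of an $\varepsilon$-smooth set system. Then $\sigma$ is exceptional for $\mu$ at scale $r$ with probability at most $N^{-5}$.
\end{lemma}

The distributions of our algorithm are not fixed, but they are generated in a limited way. Each starts from the prior $\mu^0$ that includes every set independently with probability $1/(m+1)$. This prior satisfies
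\begin{equation}
\label{eq:prior}
\ln(1/\mu^0(T))\le|T|\ln m+1.
\end{equation}
To \emph{tilt} $\mu$ by a vector $v$ is to multiply each $\mu(T)$ by $e^{-v(T)}$ and renormalize. At scale $r$ we allow three operations.
\begin{itemize}
\item $\textsc{Condition}(\sigma)$ conditions $\mu$ on $T\cap\cS(\sigma)\ne\emptyset$. It does nothing if this event has probability zero.
\item $\textsc{TiltSet}(j)$ tilts $\mu$ by the $j$th unit vector.
\item $\textsc{TiltElement}(\sigma)$ tilts $\mu$ by the vector that equals the current weight $w_j$ for $j\in\cS(\sigma)$ and is zero elsewhere.
\end{itemize}
A \emph{script} is a sequence of operations. Applied to $\mu^0$, a script of length $t$ produces distributions $\mu^0,\dots,\mu^t$. These do not depend on the costs.

\begin{lemma}
\label{lem:compress}
With probability at least $1-1/N$, an $\varepsilon$-smooth set system has the following property. For every scale, every $t\ge0$, and every script of length $t$, at most $2t$ elements are exceptional for one or more of $\mu^0,\dots,\mu^t$.
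\end{lemma}

\begin{proof}
We may assume that $t<n$. Fix a scale and a script, and condition on $\cS(\sigma)$ for the at most $t$ elements named in the script. This determines $\mu^0,\dots,\mu^t$. The other elements remain independent. By Lemma~\ref{lem:leak}, each is exceptional for one of these distributions with probability at most $(t+1)N^{-5}$. The probability that this happens for $t+1$ of them is at most
\[
\big(n(t+1)N^{-5}\big)^{t+1}\le N^{-3(t+1)}.
\]
There are at most $(2N)^t$ scripts of length $t$ and at most $N$ scales. The total failure probability is at most $N\sum_{t\ge0}(2N)^tN^{-3(t+1)}\le1/N$. \qed
\end{proof}

\subsection{The Algorithm}
Write $\alpha=\alpha_{r_I}$, and let $x_{\min}$ be the largest power of two that is at most $2^{-10}/m$. Define a step function $g$ on $[0,\infty)$ that takes the values $x_{\min},2x_{\min},4x_{\min},\dots$ in turn, taking each value $x$ on a half-open interval of length $\alpha(16x)$. Let $G(u)=\int_0^ug$. Let $R$ be the total length of the intervals on which $g\le1$.

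\begin{lemma}
\label{lem:G}
We have $R=O(\rho)$. Moreover, for all $u\ge0$:
\begin{enumerate}
\item[i)] $G(u+\delta)-G(u)\le2\delta g(u)$ for $0\le\delta\le1$;
\item[ii)] $u\le R+G(u)/2$;
\item[iii)] if $g(u)=x>x_{\min}$, then $x\,\alpha(8x)\le2G(u)$.
\end{enumerate}
\end{lemma}

\begin{proof}
There are $O(L)$ values $x\le1$ with $16x>\eta$, and each contributes $r_I$ to $R$. For the other $O(\log N)$ values, the numbers $\ln(1/(16x))$ lie between $L$ and $O(\log N)$ and are spaced $\ln2$ apart. Hence
\[
R=O\Big(Lr_I+a\log N+ar_I\log\Big(2+\frac{\log N}{L}\Big)\Big)=O(\rho).
\]
Part \textit{i}) holds because every interval has length greater than one. Part \textit{ii}) holds because $g\ge2$ beyond $R$. For part \textit{iii}), integrate over the interval on which $g=x/2$. \qed
\end{proof}

The \emph{class} $\kappa(\sigma)$ of a request is the largest power of two that is at most $\min_{j\in\cS(\sigma)}c_j$. The algorithm maintains three things:
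\begin{itemize}
\item the vector $f$ of Lemma~\ref{lem:bn};
\item a vector $u$, initially zero, for which we write $x_j=g(u_j)$;
\item a distribution $\mu_{r,\kappa}$, initially $\mu^0$, for each scale $r$ and each power of two $\kappa$.
\end{itemize}
The distributions are coupled to $u$ by one rule. \emph{Whenever $\mu_{r,\kappa}$ is tilted by a vector $v$, each $u_j$ increases by $\kappa v_j/(Lc_j)$.} At the start, the algorithm also draws for each set an independent exponential threshold with mean one.

A request $\sigma$, with $A=\cS(\sigma)$ and $\kappa=\kappa(\sigma)$, is served as follows.
\begin{enumerate}
\item Update $f$.
\item For each scale $r$ in turn, repeatedly apply to $\mu=\mu_{r,\kappa}$ the first applicable rule below, until none applies. Here $\pi$ and $w$ are the current marginals and weights of $\mu$.
\begin{enumerate}
\item If $\miss(\mu,A)\ge e^{-r}$, perform $\textsc{Condition}(\sigma)$.
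\item If some $j\in A$ has $\pi_j\ge\max\{e^{-r},8x_j\}$, perform $\textsc{TiltSet}(j)$ for the least such $j$.
\item If $\gain(\mu,A)\ge2^{-7}$ and $\sum_{j\in A}w_jx_j\le2^{-9}$, perform $\textsc{TiltElement}(\sigma)$.
\end{enumerate}
\item Buy every set $j$ whose threshold is at most $y_j=5Lf_j+5\cdot2^{12}G(u_j)$.
\item If $\sigma$ is still uncovered, buy a cheapest set in $A$.
\end{enumerate}
Steps 1 and 2 are deterministic and never look at the thresholds. We say that $\sigma$ is \emph{certified} at scale $r$ if $\sum_{j\in A}w_jx_j>2^{-9}$ when the loop for that scale stops.

\subsection{Analysis}
Fix the costs and the request sequence. Let $t_{r,\kappa}$ be the total number of operations performed on $\mu_{r,\kappa}$. The next two lemmas hold for every set system.

\begin{lemma}
\label{lem:potential}
Every loop in Step 2 stops, and $\sum_jc_jG(u_j)=O(\rho)\cdot\OPT$ at all times. For every scale $r$, we have $\sum_\kappa\kappa\,t_{r,\kappa}=O(e^{2r})\cdot\OPT$.
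\end{lemma}

\begin{proof}
Let $T^*$ be an optimal cover, and let $T^*_\kappa=\{j\in T^*:c_j\ge\kappa\}$. A request of class $\kappa$ has $\kappa\le\OPT$, and its collection $A$ satisfies $T^*_\kappa\cap A=T^*\cap A\ne\emptyset$. Consider the potential
\[
\Phi=\sum_jc_jG(u_j)-\sum_{j\in T^*}c_ju_j+\frac1L\sum_r\sum_{\kappa\le\OPT}\kappa\ln\frac{1}{\mu_{r,\kappa}(T^*_\kappa)}.
\]
Both $\sum_\kappa\kappa|T^*_\kappa|$ and $\sum_{\kappa\le\OPT}\kappa$ are at most $2\,\OPT$, and there are at most $L$ scales. By \eqref{eq:prior}, the initial value of $\Phi$ is at most $2(\ln m+1)\OPT$. By Lemma~\ref{lem:G}\,\textit{ii}), at all times
\begin{equation}
\label{eq:low}
\Phi\ \ge\ \frac12\sum_jc_jG(u_j)-R\cdot\OPT.
\end{equation}

We claim that every operation on $\mu=\mu_{r,\kappa}$ decreases $\Phi$ by at least $\kappa e^{-r}/(4L)$. Rule (a) retains $T^*_\kappa$, so it changes $\Phi$ by $\frac\kappa L\ln(1-\miss(\mu,A))\le-\kappa e^{-r}/L$.

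Rules (b) and (c) tilt by a vector $v\in[0,1]^m$ supported on $A$. Since $c_j\ge\kappa$ on $A$, no $u_j$ grows by more than one. Let $Z=\E_{T\sim\mu}e^{-v(T)}$. The first term of $\Phi$ grows by at most $\frac{2\kappa}{L}\sum_jv_jx_j$, by Lemma~\ref{lem:G}\,\textit{i}). The second changes by $-\frac\kappa Lv(T^*)$, and the third by $\frac\kappa L(v(T^*_\kappa)+\ln Z)$. As $v(T^*)=v(T^*_\kappa)$, the terms involving the optimum cancel, and
\[
\Delta\Phi\ \le\ \frac\kappa L\Big(2\sum_jv_jx_j-(1-Z)\Big).
\]
For rule (b), $1-Z=(1-1/e)\pi_j\ge\pi_j/2$ and $2x_j\le\pi_j/4$, so the bracket is at most $-e^{-r}/4$. For rule (c), $1-Z=\gain(\mu,A)$, so the bracket is at most $-2^{-8}\le-e^{-r}/4$. This proves the claim.

The claim and \eqref{eq:low} show that the loops stop and that
\begin{align*}
\sum_jc_jG(u_j)&\le2(R+2\ln m+2)\,\OPT,\\
\sum_\kappa\kappa\,t_{r,\kappa}&\le4Le^r(R+2\ln m+2)\,\OPT.
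\end{align*}
Finally, $R+2\ln m+2=O(\rho)$ and $L\rho=O(\log^3N)=O(e^L)=O(e^r)$. \qed
\end{proof}

\begin{lemma}
\label{lem:certified}
If $\sigma$ is certified at scale $r$, then $y(\cS(\sigma))\ge5r$ in Step 3.
\end{lemma}

\begin{proof}
Consider the moment at which the loop for scale $r$ stops. Rule (b) does not apply, so each $j\in A$ has $\pi_j<e^{-r}$ or $\pi_j<8x_j$. In the first case $\pi_j<\eta$ and $\alpha_r(\pi_j)\le2a$. In the second, $\alpha_r(\pi_j)\le\alpha(8x_j)$. In both cases $rw_j\le2\alpha(8x_j)$. By Lemma~\ref{lem:G}\,\textit{iii}), we get $rw_jx_j\le4G(u_j)$ whenever $x_j>x_{\min}$.

The sets with $x_j=x_{\min}$ contribute at most $2^{-10}$ to $\sum_{j\in A}w_jx_j$, so the others contribute at least $2^{-10}$. Hence $\sum_{j\in A}G(u_j)\ge2^{-12}r$. This inequality persists because $u$ never decreases. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:upper}]
Fix a realization with the property of Lemma~\ref{lem:compress}. This property refers neither to the costs nor to the requests, so these may now be arbitrary. By Lemmas~\ref{lem:bn} and~\ref{lem:potential}, the expected cost of Step 3 is at most the final value of
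\[
\sum_jc_jy_j=O(L\log N+\rho)\cdot\OPT=O(\rho)\cdot\OPT.
\]

Suppose that a request of class $\kappa$ is not certified at scale $r$. When its loop stops, neither rule (a) nor rule (c) applies, so the request is exceptional for the current $\mu_{r,\kappa}$. The entire history of $\mu_{r,\kappa}$ is produced by a script of length $t_{r,\kappa}$. There are thus at most $2t_{r,\kappa}$ such requests, and Lemma~\ref{lem:potential} gives
\begin{equation}
\label{eq:uncert}
\sum_{\sigma\text{ not certified at scale }r}\kappa(\sigma)=O(e^{2r})\cdot\OPT.
\end{equation}

Let $i(\sigma)$ be the largest $i$ such that $\sigma$ is certified at scale $r_i$, or zero if there is none. Then $y(\cS(\sigma))\ge5r_{i(\sigma)}$ in Step 3. This follows from Lemma~\ref{lem:certified} if $i(\sigma)\ge1$, and from $f(\cS(\sigma))\ge1$ otherwise. Since $y$ does not depend on the thresholds, Step 4 buys a set for $\sigma$ with probability at most $e^{-5r_{i(\sigma)}}$. That set costs at most $\min\{2\kappa(\sigma),\OPT\}$.

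The requests with $i(\sigma)=I$ contribute at most $nN^{-5}\,\OPT$ in expectation. A request with $i(\sigma)=i<I$ is not certified at scale $r_{i+1}=2r_i$. By \eqref{eq:uncert}, all such requests together contribute at most
\[
\sum_{i<I}e^{-5r_i}\cdot O(e^{4r_i})\cdot\OPT=O(\OPT).
\]
The expected cost of Step 4 is therefore $O(\OPT)$, which completes the proof. \qed
\end{proof}

\section*{Appendix}
\subsection*{Proof of Lemma~\ref{lem:leak}}

We use Finner's inequality \cite{finner} in the following form. Consider finitely many independent random variables and finitely many nonnegative functions $F_T$ of them, with exponents $\gamma_T\ge0$. Suppose that, for each variable, the exponents of the functions depending on it sum to at most one. Then $\E\prod_TF_T^{\gamma_T}\le\prod_T(\E F_T)^{\gamma_T}$. The tail bound that we derive from it in Case 2 is of the kind studied in \cite{glss}.

\begin{proof}
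Let $A=\cS(\sigma)$ and $p_j=\Pr[j\in A]\le1-\varepsilon$. By the convexity of $-\ln(1-p)$ on $[0,1-\varepsilon]$, and since $\varepsilon\le1/2$,
\begin{equation}
\label{eq:conv}
\frac{1}{1-p_j}\le e^{ap_j}.
\end{equation}
Consider only candidates $T$ in the support of $\mu$, and ignore the sets with $\pi_j=0$. Let $H=\{j:\pi_j>\eta\}$, and call the other sets \emph{light}. Then $w_j=1$ on $H$, while every light set satisfies
\begin{equation}
\label{eq:w}
a\le rw_j\qquad\text{and}\qquad a\le w_j\ln(1/\pi_j).
\end{equation}

Condition on $A\cap H$; the light incidences remain independent. Define the \emph{load} of a candidate by $\Lambda(T)=\sum_{j\in T\setminus H}p_jw_j$. Let $\mathcal{F}_1$ consist of the candidates that meet $A\cap H$. Let $\mathcal{F}_2$ consist of those with $\Lambda(T)>1/4$, and let $\mathcal{F}_3$ consist of those in neither family. One of the three families has $\mu$-measure at least $1/3$.

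\medskip
\textit{Case 1} ($\mu(\mathcal{F}_1)\ge1/3$). Here $\gain(\mu,A)\ge(1-1/e)/3>2^{-7}$, so $\sigma$ is not exceptional.

\medskip
\textit{Case 2} ($\mu(\mathcal{F}_2)\ge1/3$). For $T\in\mathcal{F}_2$, let $Y_T=1-e^{-w((T\setminus H)\cap A)}\in[0,1]$. Since $1-e^{-t}\ge t/2$ on $[0,1]$, we have
\[
\E Y_T=1-\prod_{j\in T\setminus H}\big(1-p_j(1-e^{-w_j})\big)\ \ge\ 1-e^{-\Lambda(T)/2}\ \ge\ \frac19,
\]
and consequently $\E e^{-Y_T}\le1-\E Y_T/2\le e^{-1/18}$. Apply Finner's inequality to the functions $e^{-Y_T}$ with exponents $\mu(T)/\eta$. The exponents of the functions that depend on a light set $j$ sum to at most $\pi_j/\eta\le1$. Since $\gain(\mu,A)\ge\sum_{T\in\mathcal{F}_2}\mu(T)Y_T$, we obtain $\E e^{-\gain(\mu,A)/\eta}\le e^{-1/(54\eta)}$. By Markov's inequality,
\[
\Pr[\gain(\mu,A)<2^{-7}]\ \le\ \exp\Big(\frac{1}{128\eta}-\frac{1}{54\eta}\Big)\ \le\ e^{-1/(128\eta)}\ \le\ N^{-5}.
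\]

\medskip
\textit{Case 3} ($\mu(\mathcal{F}_3)\ge1/3$). We show that $\miss(\mu,A)$ is unlikely to be small. Number the light sets $1,\dots,m'$ in order of nonincreasing marginal. Let $\zeta_j=\mathbf{1}[j\notin A]/(1-p_j)$. These variables are independent and nonnegative, with mean one and variance at most $p_j/\varepsilon$. Hence
\[
M_j=\sum_{T\in\mathcal{F}_3}\mu(T)\prod_{i\in T\setminus H,\ i\le j}\zeta_i
\]
is a martingale with $M_0\ge1/3$. Its increments are $Z_j(\zeta_j-1)$, where
\[
Z_j=\sum_{T\in\mathcal{F}_3:\ j\in T}\mu(T)\prod_{i\in T\setminus H,\ i<j}\zeta_i.
\]
For $i<j$, the ordering and \eqref{eq:w} give $a\le w_i\ln(1/\pi_j)$. By \eqref{eq:conv}, each product in $Z_j$ is therefore at most $\exp(\Lambda(T)\ln(1/\pi_j))\le\pi_j^{-1/4}$. Writing $\pi'_j=\mu\{T\in\mathcal{F}_3:j\in T\}\le\pi_j$, we obtain
\[
0\ \le\ Z_j\ \le\ \pi'_j\pi_j^{-1/4}\ \le\ \eta^{3/4}\ \le\ 1/\theta.
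\]
Next, $w_j\ln(1/\pi_j)\ge1$ and $\pi_j^{1/4}\ln(1/\pi_j)\le2$, so $\pi_j^{1/2}\le2\eta^{1/4}w_j$. For every outcome, it follows that
\begin{align*}
\sum_jZ_j^2\operatorname{Var}\zeta_j
&\le\frac1\varepsilon\sum_j\pi'_jp_j\pi_j^{1/2}
\le\frac{2\eta^{1/4}}{\varepsilon}\sum_j\pi'_jp_jw_j\\
&=\frac{1}{3\theta}\sum_{T\in\mathcal{F}_3}\mu(T)\Lambda(T)\le\frac{1}{12\theta}.
\end{align*}
We have $-\theta Z_j(\zeta_j-1)\le1$, and $e^t\le1+t+t^2$ for $t\le1$. Given $\zeta_1,\dots,\zeta_{j-1}$, the expectation of $e^{-\theta Z_j(\zeta_j-1)}$ is thus at most $\exp(\theta^2Z_j^2\operatorname{Var}\zeta_j)$. So $\exp(\theta(M_0-M_j)-\theta^2\sum_{i\le j}Z_i^2\operatorname{Var}\zeta_i)$ is a supermartingale, and $\E e^{\theta(M_0-M_{m'})}\le e^{\theta/12}$. By Markov's inequality,
\[
\Pr[M_{m'}\le1/6]\ \le\ e^{-\theta/6+\theta/12}\ =\ N^{-5}.
\]

Finally, a candidate $T\in\mathcal{F}_3$ contributes to $M_{m'}$ only if $T\cap A=\emptyset$. By \eqref{eq:conv} and \eqref{eq:w}, its product is then at most $e^{r\Lambda(T)}\le e^{r/4}$. Hence $M_{m'}>1/6$ implies $\miss(\mu,A)\ge e^{-r/4}/6\ge e^{-r}$, and $\sigma$ is not exceptional.

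\medskip
In each case, the conditional probability that $\sigma$ is exceptional is at most $N^{-5}$. Averaging over $A\cap H$ proves the lemma. \qed
\end{proof}

\end{document}
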